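# The Sample Complexity of Coregularized Multitask Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $N$ nodes of a network observes a linear model with $M$ unknown entries. The models may be dense, but those of neighboring nodes differ in at most $s$ entries. We determine how many samples the nodes need when they minimize a least-squares cost with $\ell_1$ coregularizers on the edges. For Gaussian regressors, every connected graph and all edge weights, one second-order cone program gives both necessary and sufficient sample sizes. Apart from constants and additive $\log N$ terms, the two conditions differ only by the replacement of $s$ with $s\log(eM/s)$. The program also selects the weights. Under a mild condition on $s$, its lower bound extends to every symmetric convex coregularizer, even one tuned on the data. On symmetric networks, the value of the program is of the order of $s$ times the expected number of visits of a random walk to its origin in about $M/s$ steps. On lattices we find the exact order of the sample size per node. Beyond the pooling term $M/N$, it is $\sqrt{sM}$ in dimension one, $s\log^{3/2}(eM/s)$ in dimension two, and $s\log(eM/s)$ in higher dimensions.

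## I. Introduction

A node working alone needs $M$ measurements to learn a dense vector of length $M$. If $N$ nodes share the same vector, $M/N$ measurements each are enough. Multitask networks lie between these extremes. We study the case where the vectors of adjacent nodes agree in all but $s$ entries, at unknown positions. The differences accumulate along paths, so distant nodes may have no entry in common.

Nassif, Richard, Ferrari and Sayed [1] proposed to handle this case by adding a weighted $\ell_1$-norm of the difference across each link to the mean-square-error cost. Earlier strategies used quadratic coregularizers [2] or required the shared positions to be known [3]. The analysis in [1] establishes the stability of a proximal diffusion algorithm, while the gain from cooperation and a rule for the weights are supported by simulations. Three questions remain. How much data does the coregularizer save on a given network? How should its weights be chosen? Would another coregularizer do better?

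Related guarantees are of two kinds. In the first, all tasks are close to a common center and topology plays no role [4]–[6]. The main results of [5] assume more than $M$ samples per task. For dense models, the recent analysis of all-pairs fusion in [6] asks for order $M$ samples per task once the total number of exceptional coefficients reaches $M$. In our setting this number can be of order $sN$.

In the second kind, the penalty follows a graph, as in the network lasso [7]. Sufficient conditions for accuracy have been expressed through the pseudo-inverse of the incidence matrix [8] and through flows [9], and both ideas enter our upper bound. The closest work is that of Richards, Negahban and Rebeschini [10]. They penalize differences along a tree whose root has a sparse model. For independent regressors, their sufficient sample sizes per node grow polynomially with $N$. For a single dense Gaussian matrix, recovery thresholds are given by the statistical dimension [11], and a square-root law is known for one-dimensional total variation [12]. Those results do not apply here, because each node measures only its own vector.

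We answer the three questions for the empirical version of the criterion of [1].

- Theorems 1 and 2 characterize the required sample sizes on every weighted network, up to the usual logarithm of sparse recovery. Theorem 2 also shows that optimally weighted $\ell_1$-norms are, to the same accuracy, the best symmetric convex coregularizers.
- Theorems 3 and 4 evaluate the answer in terms of random walks and of cuts.
- Theorem 5 shows that, with good weights, about $M/N+\sqrt{sM}$ samples per node suffice on every connected network. Paths, rings and stars need that many.
- Theorem 6 removes the logarithmic gap on lattices.

We first recall the main probabilistic tool. Let the matrices $A_k$, the vectors $g_k,y_k$ and the scalars $\zeta_k$ be independent and standard Gaussian. For families of vectors $V=(v_k)$ and $H=(h_k)$, set

$$
\Phi=\sum_k\big(v_k^\top A_kh_k+\zeta_k\|v_k\|\|h_k\|\big),\qquad
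\Psi=\sum_k\big(\|v_k\|\,g_k^\top h_k+\|h_k\|\,y_k^\top v_k\big).
$$

The covariance of $\Phi$ exceeds that of $\Psi$ by
$\sum_k(\|v_k\|\|v_k'\|-v_k^\top v_k')(\|h_k\|\|h_k'\|-h_k^\top h_k')\ge0$,
which vanishes if $V=V'$ or $H=H'$. Gordon's inequality [13], with the usual approximation by finite sets, therefore gives

$$
\mathbb P\Big\{\max_{V\in\mathcal V}(\Phi+\psi)\ge0\ \ \forall H\Big\}\ \ge\
\mathbb P\Big\{\max_{V\in\mathcal V}(\Psi+\psi)\ge0\ \ \forall H\Big\}
\tag{1}
$$

for every compact $\mathcal V$ and continuous $\psi(V,H)$. The same holds with the roles of $V$ and $H$ exchanged. Block comparisons of this form appear in [14] and [15, Lemma 1].

**Notation.** The Euclidean norm is $\|\cdot\|$, the $k$-th basis vector is $e_k$, and $\mathbf 1_U$ is the indicator vector of $U$. The neighbors of $k$, excluding $k$, form the set $\mathcal N_k$. The sum $\sum_E$ runs once over each edge $\{k,\ell\}$, and $\partial U$ is the set of edges with exactly one end in $U$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We use Gaussian concentration freely: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [16].

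## II. Coregularized Least Squares and a Flow Program

### A. Network model and estimation criterion

Consider a connected graph with $N\ge2$ nodes. A cluster in the sense of [1] is treated as one node that holds the pooled data. Node $k$ observes

$$
d_k=X_kw_k^o+z_k,\qquad X_k\in\mathbb R^{n_k\times M}.
$$

The family $W^o=(w_k^o)$ belongs to the class $\mathcal W_s$ defined by $\|w_k^o-w_\ell^o\|_0\le s$ on every edge. The network minimizes

$$
\sum_k\gamma_k\|d_k-X_kw_k\|^2+\sum_Ef_{k\ell}(w_k-w_\ell).
\tag{2}
$$

Here $\gamma_k\in(0,\infty]$, and $\gamma_k=\infty$ stands for the constraint $X_kw_k=d_k$. The *$\ell_1$ criterion* uses $f_{k\ell}=\rho_{k\ell}\|\cdot\|_1$ with $\rho_{k\ell}=\rho_{\ell k}>0$. In that case we write

$$
R(W)=\sum_E\rho_{k\ell}\|w_k-w_\ell\|_1,\qquad \rho_k=\sum_{\ell\in\mathcal N_k}\rho_{k\ell}.
$$

More generally, a *symmetric coregularizer* is a convex function $f:\mathbb R^M\to\mathbb R$ that is minimized only at $0$ and is invariant under permutations and sign changes of the entries. Examples are the $\ell_p$-norms, the squared Euclidean norm, the elastic net and the sorted $\ell_1$-norms.

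Our lower bounds establish a strong form of failure. For a nonconstant $W^o$, let $\operatorname{gap}(W^o)$ be the smallest nonzero modulus of an entry of $w_k^o-w_\ell^o$ over all edges. Given the regressors, we say that (2) *fails at $W^o$* if the following holds. For every amplitude $\omega>0$, every noise realization and all $\gamma_k$, each minimizer $\widehat W$ computed from data generated by $\omega W^o$ satisfies

$$
\max_k\|\widehat w_k-\omega w_k^o\|_\infty\ge\tfrac14\,\omega\operatorname{gap}(W^o).
\tag{3}
$$

Failure thus makes the worst-case error over $\mathcal W_s$ infinite, even without noise and whatever the regularization strength.

### B. The flow program

Let $\nu=(\nu_k)$ be positive and let $s>0$ be real. The program $\mathcal P(\rho,\nu,s)$ asks for numbers $\tau_k>0$ and vectors $p_{k\ell}=-p_{\ell k}\in\mathbb R^N$ such that

$$
\|p_{k\ell}\|\le\rho_{k\ell},\qquad
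\|q_k\|\le\tau_k\sqrt{\nu_k/M},\qquad
\rho_k\sqrt s\le\tau_k\sqrt{\nu_k},
\tag{4}
$$

where

$$
q_k=\tau_ke_k-\sum_{\ell\in\mathcal N_k}p_{k\ell}.
$$

To interpret (4), let each node inject an independent fluctuation of standard deviation $\tau_k$. Each edge carries a linear combination of these fluctuations, whose standard deviation may not exceed the weight of the edge. The variance left at node $k$ must be at most a fraction $\nu_k/M$ of the variance it injected.

The constraints (4) are homogeneous second-order cone constraints, jointly in $(\rho,\tau,p)$. The weights can therefore be treated as unknowns. For equal sample sizes, define

$$
\Lambda_\rho(s)=\inf\{\nu>0:\ \mathcal P(\rho,(\nu,\dots,\nu),s)\text{ is feasible}\},\qquad
\Lambda_*(s)=\inf_\rho\Lambda_\rho(s).
$$

Feasibility is preserved when $\nu$ increases, and also when $\nu$ and $s$ are multiplied by the same factor $\theta\ge1$. Hence

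$$
\Lambda_\rho(\theta s)\le\theta\Lambda_\rho(s).
\tag{5}
$$

Since $\tau_k\le\rho_k+\|q_k\|$, feasibility also implies

$$
\nu_k\ge\tfrac14\min(s,M).
\tag{6}
$$

### C. Dual description

Let $u_1,\dots,u_N\in\mathbb R^N$ be not all zero. Put $a_k=[u_k]_k$ and $b_k=a_k/\sqrt{\nu_k}$. We call $u$ a *witness* for $(\rho,\nu,s)$ if

$$
a_k\ge\sqrt{\nu_k/M}\,\|u_k\|\quad\text{for all }k,
\tag{7}
$$

$$
\sum_E\rho_{k\ell}\big(\|u_k-u_\ell\|-\sqrt s\,(b_k+b_\ell)\big)\le0.
\tag{8}
$$

The witness is *universal* if every term of (8) is nonpositive. By (7), all $a_k$ are nonnegative and at least one is positive.

**Lemma 1 (Duality).**

(i) *If $\mathcal P(\rho,\nu,s)$ is infeasible, there is a witness.*

(ii) *If it is infeasible for every $\rho$, there is a universal witness.*

(iii) *If there is a witness, then $\mathcal P(\rho,\theta\nu,s)$ is infeasible for all $\theta<1/4$.*

*Proof.* (i) Consider the families $(\tau_ke_k-q_k)_k$ with $(\tau,q)$ obeying the last two constraints of (4). Consider also the families $(\sum_\ell p_{k\ell})_k$ with $p$ obeying the first. These two convex sets are disjoint, so some $u\ne0$ separates them:

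$$
\sum_k\ \inf_{\tau_k\ge\rho_k\sqrt{s/\nu_k}}\tau_k\Big(a_k-\sqrt{\nu_k/M}\,\|u_k\|\Big)\ \ge\ \sum_E\rho_{k\ell}\|u_k-u_\ell\|.
$$

The infima must be finite, which gives (7). The left side is then at most $\sqrt s\sum_k\rho_kb_k$, which gives (8).

(ii) The families that satisfy (7) and $\sum_ka_k=1$ form a compact convex set. The left side of (8) is convex in $u$ and linear in $\rho$. By (i) and continuity, its minimum over $u$ is nonpositive for every $\rho$ in the probability simplex. The minimax theorem provides one $u$ that works for all such $\rho$.

(iii) A solution of $\mathcal P(\rho,\theta\nu,s)$ would give

$$
\sum_k\tau_ka_k=\sum_Ep_{k\ell}^\top(u_k-u_\ell)+\sum_kq_k^\top u_k
\le\sqrt s\sum_k\rho_kb_k+\sqrt\theta\sum_k\tau_ka_k
\le2\sqrt\theta\sum_k\tau_ka_k.
$$

This forces $\theta\ge1/4$. ∎

## III. Sample Complexity Analysis

The following assumptions hold from here on.

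**Assumption 1 (Gaussian data).** The entries of $X_k$ are $\mathcal N(0,1)$ and those of $z_k$ are $\mathcal N(0,\sigma_k^2)$, with $\sigma_k\ge0$. All entries are independent, within and across nodes.

**Assumption 2 (Range of parameters).** The sparsity is an integer with $1\le s\le M/2$. The failure probability $\varepsilon\in(0,1/2]$ satisfies $\lambda:=\log(N/\varepsilon)\le M$.

We write $t_0=\sqrt{8\lambda}$, so that $e^{-t_0^2/2}=(\varepsilon/N)^4$.

### A. Sufficient sample sizes

We first reduce recovery to an inequality that involves one Gaussian vector per node.

**Lemma 2.** *Let $\tau_k>0$ and $\kappa_k\ge1$, and suppose that $\pi_k:=\tau_k\sqrt{\kappa_k}\ge\rho_k\sqrt s$. Suppose that independent standard Gaussian vectors $g_k\in\mathbb R^M$ satisfy, with probability at least $1-\varepsilon'$,*

$$
\sum_k\tau_kg_k^\top h_k\le R(H)+\sum_k\pi_k\|h_k\|\quad\text{for all }H.
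\tag{9}
$$

*Let $n_k\ge257\kappa_k$ and $\gamma_k=\tau_k/(2\sigma_k\sqrt{n_k})$. Then, with probability at least $1-\varepsilon'-4\sum_ke^{-\kappa_k/2}$, for all $W^o\in\mathcal W_s$, every minimizer of the $\ell_1$ criterion satisfies*

$$
\sum_k\pi_k\|\widehat w_k-w_k^o\|\le C\sum_k\pi_k\sigma_k\sqrt{\kappa_k/n_k}.
$$

*Proof.* Condition on the noise and rotate the rows so that $z_k=\|z_k\|e_1$. Let $x_k^\top$ be the first row of $X_k$, and let $A_k$ contain the other $m_k=n_k-1$ rows. Put $\theta_k=16\sqrt{\kappa_k/m_k}\le1$ and $c_k=\sqrt{1-\theta_k^2}$.

Apply (1) conditionally on the $x_k$. Take $\mathcal V$ to be the product of the spheres of radii $\theta_k\tau_k$, and

$$
\psi=R(H)-\sum_k\tau_kc_kx_k^\top h_k-7\sum_k\pi_k\|h_k\|.
$$

Then

$$
\max_V(\Psi+\psi)=R(H)-\sum_k\tau_k(c_kx_k-\theta_kg_k)^\top h_k+\sum_k\big(\theta_k\tau_k\|y_k\|-7\pi_k\big)\|h_k\|.
$$

The vectors $c_kx_k-\theta_kg_k$ are independent and standard Gaussian. If they satisfy (9) and $\|y_k\|\ge\sqrt{m_k}/2$ for all $k$, this expression is nonnegative for all $H$.

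Each of the events $\|y_k\|<\sqrt{m_k}/2$ and $\zeta_k>\sqrt{m_k}/4$ has probability at most $e^{-m_k/32}$. Outside the latter, $\theta_k\tau_k\zeta_k\le4\pi_k$. Thus, with probability at least $1-\varepsilon'-2\sum_ke^{-m_k/32}$,

$$
\sum_k\tau_k\big(\theta_k\|A_kh_k\|-c_kx_k^\top h_k\big)+R(H)\ge3\sum_k\pi_k\|h_k\|\quad\text{for all }H.
\tag{10}
$$

Now let $H=\widehat W-W^o$, $r_k=z_k-X_kh_k$ and $\alpha_k=\sigma_k\sqrt{n_k}$. Except with probability $2e^{-\kappa_k/2}$, we have $|\|z_k\|-\alpha_k|\le2\sigma_k\sqrt{\kappa_k}$. Completing the square and using the Cauchy–Schwarz inequality give, respectively,

$$
\|r_k\|^2-\|z_k\|^2\ge2\alpha_k(\|r_k\|-\|z_k\|)-(\|z_k\|-\alpha_k)^2,
$$

$$
\|r_k\|\ge c_k(\|z_k\|-x_k^\top h_k)+\theta_k\|A_kh_k\|.
$$

Since $1-c_k\le\theta_k^2\le512\kappa_k/n_k$, it follows that

$$
\gamma_k(\|r_k\|^2-\|z_k\|^2)\ge\tau_k\big(\theta_k\|A_kh_k\|-c_kx_k^\top h_k\big)-C\pi_k\sigma_k\sqrt{\kappa_k/n_k}.
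\tag{11}
$$

If $\sigma_k=0$, the constraint forces $X_kh_k=0$, and (11) holds with both sides equal to zero. Finally, each true difference has at most $s$ nonzero entries, so

$$
R(W^o+H)-R(W^o)\ge R(H)-2\sqrt s\sum_E\rho_{k\ell}\|h_k-h_\ell\|\ge R(H)-2\sum_k\pi_k\|h_k\|.
\tag{12}
$$

Add (12) to the sum of (11) over $k$. The left side is nonpositive by optimality, and (10) gives the result. ∎

**Theorem 1 (Sufficiency).** *Let $\tilde s=s\log(eM/s)+\lambda$. Suppose that $\mathcal P(\rho,\nu,\tilde s)$ has a solution $(\tau,p)$ and that $n_k\ge C\nu_k$ for all $k$. Then there are deterministic $\gamma_k$ with the following property. With probability at least $1-\varepsilon$, simultaneously for all $W^o\in\mathcal W_s$, every minimizer of the $\ell_1$ criterion satisfies*

$$
\sum_k\tau_k\sqrt{\nu_k}\,\|\widehat w_k-w_k^o\|\le C\sum_k\tau_k\sqrt{\nu_k}\;\sigma_k\sqrt{\nu_k/n_k}.
$$

*In particular, all tasks are recovered exactly when there is no noise.*

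*Proof.* Let $G$ be the $M\times N$ matrix with columns $g_k$. By the definition of $q_k$,

$$
\sum_k\tau_kg_k^\top h_k=\sum_E(Gp_{k\ell})^\top(h_k-h_\ell)+\sum_k(Gq_k)^\top h_k.
$$

Put $t=\sqrt{2\log(eM/s)}$. The distance from a standard Gaussian vector to the cube $[-t,t]^M$ is $1$-Lipschitz, and its mean square is at most $Me^{-t^2/2}\le s$. Each $Gp_{k\ell}$ is a standard Gaussian vector multiplied by $\|p_{k\ell}\|\le\rho_{k\ell}$. A union bound therefore shows that, with probability at least $1-\varepsilon/2$, all edges and nodes satisfy

$$
(Gp_{k\ell})^\top\delta\le\rho_{k\ell}\big(t\|\delta\|_1+(\sqrt s+t_0)\|\delta\|\big)\quad\text{for all }\delta,
$$

$$
\|Gq_k\|\le(\sqrt M+t_0)\|q_k\|\le4\tau_k\sqrt{\nu_k}.
$$

We have $\sqrt s+t_0\le3\sqrt{\tilde s}$ and $\rho_k\sqrt{\tilde s}\le\tau_k\sqrt{\nu_k}$. Hence

$$
\sum_k\tau_kg_k^\top h_k\le tR(H)+7\sum_k\tau_k\sqrt{\nu_k}\,\|h_k\|.
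$$

Apply Lemma 2 with $\tau_k/t$ in place of $\tau_k$ and with $\kappa_k=49\nu_k$. Its condition on $\pi_k$ holds because $t\sqrt s\le\sqrt{2\tilde s}$. By (6) we have $\kappa_k\ge12\lambda$, so $\kappa_k\ge1$ and $4\sum_ke^{-\kappa_k/2}\le\varepsilon/2$. ∎

### B. Necessary sample sizes

At any minimizer of (2) there are vectors $v_k\in\mathbb R^{n_k}$ and subgradients $\xi_{k\ell}=-\xi_{\ell k}\in\partial f_{k\ell}(\widehat w_k-\widehat w_\ell)$ with

$$
X_k^\top v_k=\sum_{\ell\in\mathcal N_k}\xi_{k\ell}.
\tag{13}
$$

Here $v_k$ is a scaled residual or a Lagrange multiplier. We shall rule out (13) for all $V$ at once, which is why the noise and the $\gamma_k$ play no role. The key step turns a witness into a perturbation of the tasks that is small on every edge.

**Lemma 3.** *Let $u\ne0$ satisfy (7) with $\nu_k\ge C(n_k+\lambda)$. With probability at least $1-\varepsilon/2$, for every $V$ there is an $H$, with all $h_k$ vanishing on the first $s$ entries, such that*

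$$
\|h_k-h_\ell\|_1\le2\|u_k-u_\ell\|\ \text{ on every edge},\qquad
\sum_kv_k^\top X_kh_k\ge\tfrac14\sum_ka_k\|v_k\|.
\tag{14}
$$

*Proof.* We work with the last $M'=M-s$ columns. At a node with $u_k\ne0$, condition (7) gives $M\ge\nu_k\ge C\lambda$. Let $\mathcal H$ be the compact set defined by the edge conditions in (14) and by $\|h_k\|\le2\|u_k\|/\sqrt{M'}$. Use (1) with the roles exchanged, maximizing over $\mathcal H$, and with

$$
\psi=-\sum_k\|v_k\|\big(t_0\|h_k\|+a_k/4\big).
$$

In the process $\Psi$, choose $h_k=Gu_k/M'$, where $G$ has columns $g_k\in\mathbb R^{M'}$. Each of the following inequalities fails with probability at most $e^{-M'/16}$:

- $\|g_k\|^2\ge M'/2$;
- $\|Gx\|\le2\sqrt{M'}\|x\|$, for $x=e_k$, $x=u_k$ or $x=u_k-u_\ell$.

For large $C$, they all hold with probability at least $1-\varepsilon/4$, and then $H\in\mathcal H$. Each of the inequalities

$$
g_k^\top\sum_{j\ne k}[u_k]_jg_j\ge-t_0\|g_k\|\|u_k\|,\qquad\|y_k\|\le\sqrt{n_k}+t_0
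$$

fails with probability at most $(\varepsilon/N)^4$. When all these inequalities hold, $g_k^\top h_k\ge a_k/2-2t_0\|u_k\|/\sqrt{M'}$. For every $V$ we then have

$$
\Psi+\psi\ge\sum_k\|v_k\|\Big(\frac{a_k}4-\frac{2\sqrt{n_k}+6t_0}{\sqrt{M'}}\|u_k\|\Big)\ge0,
$$

by (7) and the size of $\nu_k$. Transfer this conclusion to $\Phi$ by (1), and intersect with the events $\zeta_k\le t_0$. This gives (14), with total failure probability at most $\varepsilon/4+3N(\varepsilon/N)^4\le\varepsilon/2$. ∎

**Theorem 2 (Necessity).** *Let $\nu_k=C(n_k+\lambda)$, with $C$ a sufficiently large absolute constant.*

(a) *If $\mathcal P(\rho,\nu,s)$ is infeasible, there is a deterministic $W^o\in\mathcal W_s$ at which the $\ell_1$ criterion with weights $\rho$ fails with probability at least $1-\varepsilon$.*

(b) *Suppose that the graph is bipartite or that $s\ge8\log\chi$, where $\chi$ is its chromatic number. If $\mathcal P(\rho,\nu,s)$ is infeasible for every $\rho$, there is a deterministic $W^o\in\mathcal W_s$ with the following property. With probability at least $1-\varepsilon$, criterion (2) fails at $W^o$ simultaneously for all choices of symmetric coregularizers $f_{k\ell}$.*

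*Proof.* Lemma 1 provides a witness $u$, which is universal in case (b). Let $w_k^o=b_k\varsigma_k/\sqrt s$, where $\varsigma_k\in\{\pm1\}^s$ is padded with zeros. Put $\delta_{k\ell}=w_k^o-w_\ell^o$.

In case (a), take each $\varsigma_k$ to be plus or minus the all-ones vector. Choose the signs by a maximum cut for the edge weights $\rho_{k\ell}(b_k+b_\ell)$. Such a cut contains at least half of the total weight, so

$$
\sqrt s\sum_E\widehat\rho_{k\ell}(b_k+b_\ell)\le4\sum_E\widehat\rho_{k\ell}\|\delta_{k\ell}\|_1
\tag{15}
$$

holds with $\widehat\rho=\rho$.

In case (b), choose the $\varsigma_k$ so that adjacent ones differ in at least $s/4$ positions. Two opposite words suffice on a bipartite graph. Otherwise, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}$ of all words, so a greedy choice yields one word per color. Inequality (15) then holds for every nonnegative $\widehat\rho$. In both cases $W^o$ is nonconstant.

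With probability at least $1-\varepsilon$, the conclusion of Lemma 3 holds and

$$
\|X_kw_k^o\|\le(\sqrt{n_k}+t_0)\,b_k\le a_k/64\quad\text{for all }k.
\tag{16}
$$

Suppose that, on this event, some minimizer violates (3). Let $\widehat\delta=\widehat w_k-\widehat w_\ell$ on an edge. On the support of $\delta_{k\ell}$, the entries of $\widehat\delta$ have the correct signs. They are also strictly larger in modulus than all its other entries.

Write $\xi=\xi_{k\ell}$. Symmetry and the subgradient inequality give $\xi^\top\widehat\delta\ge\xi^\top S\widehat\delta$ for every signed permutation $S$. Hence $\xi_m\widehat\delta_m\ge0$ for all $m$, and $|\widehat\delta_m|>|\widehat\delta_{m'}|$ implies $|\xi_m|\ge|\xi_{m'}|$. Set $\widehat\rho_{k\ell}=\rho_{k\ell}$ in case (a) and $\widehat\rho_{k\ell}=\max_{m>s}|\xi_m|$ in case (b). In both cases,

$$
\max_{m>s}|\xi_m|\le\widehat\rho_{k\ell},\qquad
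\xi^\top\delta_{k\ell}\ge\widehat\rho_{k\ell}\|\delta_{k\ell}\|_1.
\tag{17}
$$

If $\delta_{k\ell}\ne0$, then $\widehat\delta\ne0$ and so $\xi\ne0$. The largest modulus of an entry of $\xi$ is then attained on the support of $\delta_{k\ell}$. Therefore $Q:=\sum_E\xi_{k\ell}^\top\delta_{k\ell}$ is strictly positive.

Let $H$ be given by Lemma 3 for the multipliers in (13). Using (13), (16) and (14), we obtain

$$
Q=\sum_kv_k^\top X_kw_k^o\le\frac1{64}\sum_ka_k\|v_k\|
\le\frac1{16}\sum_kv_k^\top X_kh_k=\frac1{16}\sum_E\xi_{k\ell}^\top(h_k-h_\ell).
$$

Inequality (8) holds with the weights $\widehat\rho$ in both cases. Together with (14), (15) and (17), it gives

$$
Q\le\frac18\sum_E\widehat\rho_{k\ell}\|u_k-u_\ell\|
\le\frac{\sqrt s}8\sum_E\widehat\rho_{k\ell}(b_k+b_\ell)
\le\frac12\sum_E\widehat\rho_{k\ell}\|\delta_{k\ell}\|_1\le\frac Q2.
$$

This contradicts $Q>0$. ∎

For equal sample sizes $n_k=n$, the two theorems read

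$$
\boxed{\ \text{recovery if } n\ge C\Lambda_\rho(\tilde s),\qquad\text{failure if } C(n+\lambda)<\Lambda_\rho(s).\ }
\tag{18}
$$

By (5), the two values of $\Lambda_\rho$ differ by a factor of at most $\log(eM/s)+\lambda/s$.

Solving (4) with $\rho$ among the unknowns replaces $\Lambda_\rho$ by $\Lambda_*$ in the recovery condition. Under the hypothesis of Theorem 2(b), the corresponding failure condition applies to every symmetric coregularizer. Since that statement is simultaneous, the coregularizers may vary across edges and may be selected after seeing the data.

## IV. Effect of the Network Topology

### A. Symmetric networks

**Theorem 3 (Random-walk formula).** *Let the graph be vertex- and edge-transitive, with unit weights. Let $\Pi$ be the transition matrix of its simple random walk, with eigenvalues $\mu_j$. For real $s>0$, set*

$$
\mathcal G(s)=2s\sum_{i\ge0}\frac{[\Pi^i]_{kk}}{(1+2s/M)^{i+1}}
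=\frac1N\sum_j\frac{2s}{1-\mu_j+2s/M}.
$$

*Then $\mathcal G(s)/2\le\Lambda_\rho(s)\le\mathcal G(s)$. At $\nu=\mathcal G(s)$, the program has a solution with constant $\tau$.*

*Proof.* Let $r$ be the degree and $B$ an oriented incidence matrix, so that $B^\top B=r(I-\Pi)$. Averaging a solution of (4) over the automorphisms makes $\tau$ constant. Let $P$ have rows $p_{k\ell}^\top/\tau$. By (4), the rows of $P$ have squared norm at most $\nu/(sr^2)$, and those of $I-B^\top P$ have squared norm at most $\nu/M$. There are $Nr/2$ edges, so

$$
F(P):=\frac1N\big(2sr\|P\|_F^2+M\|I-B^\top P\|_F^2\big)\le2\nu.
$$

The minimizer of $F$ is $P_*=B\big(B^\top B+(2sr/M)I\big)^{-1}$, and diagonalization gives $F(P_*)=\mathcal G(s)$. This proves the lower bound.

By transitivity, the rows of $P_*$ have equal norms, and so do those of $I-B^\top P_*$. Both row bounds therefore hold with $\nu=\mathcal G(s)$. Taking $\tau=r\sqrt{s/\nu}$ gives a solution of (4). ∎

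On the complete graph, $\mathcal G(s)\le M/N+2s$. All-pairs fusion thus recovers $\mathcal W_s$ from $C(M/N+\tilde s)$ samples per node.

### B. Bottlenecks

For a nonempty set $U$ of nodes, let $\varphi(U)=\rho(\partial U)/\sum_{k\in U}\rho_k$, where $\rho(\partial U)$ is the weight of the cut. With the convention $s/0=\infty$, define

$$
\beta=\max_U\frac1{|U|}\min\Big\{M,\ \frac s{\varphi(U)^2}\Big\}.
$$

We use Räcke's theorem [17] in the following form. For a connected graph with $N'$ vertices and edge capacities $\mathrm{cap}$, there is a random tree whose leaves are the vertices. Its nodes are mapped to vertices, each leaf to itself, and each tree edge $j$ is mapped to a path $P_j$ between the images of its ends. If $U_j$ is the set of leaves on one side of $j$, every graph edge $e$ satisfies

$$
\mathbb E\sum_{j:\,e\in P_j}\mathrm{cap}(\partial U_j)\le\alpha\,\mathrm{cap}(e),\qquad\alpha=C\log N'.
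$$

**Theorem 4 (Cut formula).** *On every weighted network, with $\Delta=\max_k\rho_k/\min_k\rho_k$,*

$$
\beta/4\le\Lambda_\rho(s)\le C\Delta^2\beta\log^2N.
$$

*Proof.* For a maximizing $U$, take $u_k=\mathbf 1_U$ when $k\in U$ and $u_k=0$ otherwise. This is a witness at $\nu=\beta$, so Lemma 1(iii) gives the lower bound.

For the upper bound, put $\tau_0=\sqrt{s/\beta}\,\min_k\rho_k$. Give the edges capacities $\rho_{k\ell}$, and join every node to a new ground vertex by an edge of capacity $\tau_0\sqrt{\beta/M}$. Every set $U$ of original nodes satisfies $|U|\ge M/\beta$ or $\rho(\partial U)\ge\tau_0\sqrt{|U|}$. In either case its cut in the enlarged graph has capacity at least $\|\tau_0\mathbf 1_U\|$.

In Räcke's tree, let $U_j$ be the side that does not contain the ground. Send the vector $\tau_0\mathbf 1_{U_j}/\alpha$ along $P_j$, directed away from that side, and average over the tree. Node $k$ has net outflow $\tau_0e_k/\alpha$, and the flow on each edge has norm at most its capacity. The flows on the ground edges serve as the $q_k$. Thus (4) holds with $\tau_k=\tau_0/\alpha$ and $\nu=\Delta^2\alpha^2\beta$. ∎

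### C. Choice of the weights

**Theorem 5 (Worst networks).** *Every connected network satisfies*

$$
\Lambda_*(s)\le4M/N+32\sqrt{sM}.
$$

*On a path, a ring or a star, $\Lambda_*(s)\ge c\,(M/N+\sqrt{sM})$.*

*Proof.* Let $K=\min(N,\lceil\sqrt{M/s}\,\rceil)\ge2$, and take a rooted subtree with $K$ nodes. Let $T_k$ consist of $k$ and its descendants, and put

$$
\tau_k=1+K^{-1/2}\sum_{i\text{ child of }k}\sqrt{|T_i|}.
$$

If $k$ has $m$ children, then $(\tau_k-1)^2\le m|T_k|/K$. There are fewer than $K$ children in total. The restriction $\tau^{(j)}$ of the vector $\tau$ to $T_j$ therefore has norm at most $2\sqrt{|T_j|}$.

Send from each non-root node $j$ to its parent the vector

$$
\tau^{(j)}-\frac{|T_j|}K\,\tau,
\tag{19}
$$

and give that edge the weight $4\sqrt{|T_j|}$, which bounds the norm of (19). Then $q_k=\tau/K$ has norm at most $2\tau_k/\sqrt K$, and $\rho_k\le4\sqrt K\,\tau_k$. With all variables set to zero outside the subtree, (4) holds for $\nu=\max(4M/K,16sK)$. Every edge lies in such a subtree. Adding one solution per edge makes all $\rho_{k\ell}$ and $\tau_k$ positive, and proves the upper bound.

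For the lower bound, by Lemma 1(iii), it suffices to give universal witnesses.

- On any graph, taking every $u_k$ to be the all-ones vector works at $\nu=M/N$.
- On a path or ring, let $K=\lfloor\sqrt{M/s}\rfloor$ and $[u_k]_j=(1-\operatorname{dist}(k,j)/K)_+$. Then $a_k=1$, $\|u_k\|^2\le K$, and $\|u_k-u_\ell\|^2\le2/K$ on every edge. This works at $\nu=\sqrt{sM}$.
- On a star with hub $1$, let $\nu=\sqrt{sM}/2$ and $\theta=\sqrt{s/\nu}=2\sqrt{\nu/M}\le\sqrt2$. Take $u_1=e_1$, and $u_k=e_1+\theta e_k$ for each leaf $k$. ∎

The weights can change the sample size by a polynomial factor. Consider a complete binary tree with $N=2^h-1$ nodes. For unit weights, apply Theorem 4 to the largest full subtree with at most $\sqrt{M/s}$ nodes. This gives $\Lambda_\rho(s)\ge\sqrt{sM}/12$.

Now use (19) on the whole tree with $\tau_k=\sqrt{|T_k|}$, so that $\|\tau^{(j)}\|^2\le h|T_j|$. The weights $2\sqrt{h|T_j|}$ accommodate these flows and satisfy $\rho_k\le6\sqrt h\,\tau_k$. For them,

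$$
\Lambda_\rho(s)\le h\max(36s,\ M/N).
$$

The $\sqrt{sM}$ barrier belongs to the criterion (2). On every connected graph, $n\ge2s+M/N$ noiseless samples per node almost surely determine all elements of $\mathcal W_s$. To see this, fix a spanning tree and a support of size $2s$ on each of its edges. Consider the space of families whose differences have these supports. Those that vanish outside a set $U$ form a subspace of dimension at most $2s|U|$ if $U$ is proper, and at most $M+2sN$ otherwise. Both bounds are at most $n|U|$. By Rado's transversal theorem [18], this makes generic regressors injective on the space, and there are finitely many such spaces.

### D. Lattices

Consider the torus $(\mathbb Z/L\mathbb Z)^D$ with $L\ge4$ even and $N=L^D$. Take unit weights, $n_k=n$ and $\sigma_k=\sigma$. Constants may now depend on $D$. Put

$$
\Theta=\frac MN+\Theta_D,\qquad
\Theta_D=\begin{cases}\sqrt{sM},&D=1,\\ s\log^{3/2}(eM/s),&D=2,\\ s\log(eM/s),&D\ge3.\end{cases}
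$$

The planar exponent comes from an estimate that goes back to the matching theorem of Leighton and Shor [19] and its treatment by Talagrand [20]. Let $\partial_\infty U$ denote the edge boundary in $\mathbb Z^D$. For independent standard Gaussian scalars $g_k$ and $K\ge2$,

$$
c\log^{3/4}K\le\mathbb E\max_{\emptyset\ne U\subset\{1,\dots,K\}^2}\frac{|\sum_{k\in U}g_k|}{|\partial_\infty U|}\le C\log^{3/4}K.
\tag{20}
$$

Ding and Wirth prove this for connected sets [21, Theorem 1.6, Proposition 2.2 and Eq. (11)]. The ratio for an arbitrary set is at most the largest ratio among its components.

**Theorem 6 (Exact order on lattices).** *If $n\ge C(\Theta+\lambda)$, there is a common value of the $\gamma_k$ such that, with probability at least $1-\varepsilon$, for all $W^o\in\mathcal W_s$, every minimizer of the $\ell_1$ criterion satisfies*

$$
\frac1N\sum_k\|\widehat w_k-w_k^o\|\le C\sigma\sqrt{\frac{\Theta+\lambda}n}.
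$$

*If $C(n+\lambda)\le\Theta$, the $\ell_1$ criterion fails at a deterministic $W^o\in\mathcal W_s$ with probability at least $1-\varepsilon$.*

*Proof of recovery.* For $D\ge3$, index the eigenvalues by the integer points $j\in(-L/2,L/2]^D$. Then $1-\mu_j\ge c\|j\|^2/L^2$, so $\mathcal G(\tilde s)\le M/N+C\tilde s$. Theorems 1 and 3 give the claim.

For $D\le2$ we replace the linear flows of (4) by flows adapted to the Gaussian field. Let $g\in\mathbb R^N$ be standard Gaussian. We shall find a number $t$ with $st^2\le C\Theta$ and a vector $r=r(g)$ such that

$$
g^\top x\le t\sum_E|x_k-x_\ell|+r^\top x\ \text{ for all }x\in\mathbb R^N,\qquad
\mathbb Ee^{r_k^2/8}\le1+\frac{C\Theta}M.
\tag{21}
$$

Assume (21) and apply it independently to each of the $M$ entries. By Markov's inequality, the $M$ residuals at a node have sum of squares above $\kappa$ with probability at most $e^{C\Theta-\kappa/8}$. Take $\kappa_k=\kappa=C'(\Theta+\lambda)$ with $C'$ large, and $\tau_k=1/t$. Then (9) holds with probability at least $1-\varepsilon/2$, and $\pi_k\ge2D\sqrt s$. Lemma 2 gives the claim.

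To construct $r$, let $\bar g_B$ be the mean of $g$ on a box $B$. Let $\partial_BU$ be the boundary of $U$ within the ordinary grid graph on $B$, and put

$$
Y_B=\max_{\emptyset\ne U\subsetneq B}\frac{|\sum_{k\in U}(g_k-\bar g_B)|}{|\partial_BU|},
$$

with $Y_B=0$ for a single node. Integrating over the level sets of $x$ bounds $\sum_{k\in B}(g_k-\bar g_B)x_k$ by $Y_B$ times the total variation of $x$ in $B$. Any partition into boxes with $Y_B\le t$ therefore yields the first part of (21), with $r_k=\bar g_B$ for $k\in B$.

For the second part, convexity gives $e^{y^2/(8|B|)}-1\le e^{y^2/8}/|B|$. By the Cauchy–Schwarz inequality, every fixed box $B$ and every event $\mathcal E$ satisfy

$$
\mathbb E\big[(e^{\bar g_B^2/8}-1)\mathbf 1_{\mathcal E}\big]\le2\sqrt{\mathbb P(\mathcal E)}\,/\,|B|.
\tag{22}
$$

Let $K=\min(L,\lceil\sqrt{M/s}\,\rceil)$. We start from a partition into boxes with sides in $[K,2K)$.

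*Dimension two.* In the definition of $Y_B$ we may restrict to $|U|\le|B|/2$. Join each ordered pair of nodes of $B$ by a horizontal segment followed by a vertical one. Each edge is used at most $K|B|$ times, and at least $|U||B|$ pairs are separated by $U$. Hence $|U|\le K|\partial_BU|$.

A row or column that meets $U$ either lies in $U$ or contains an edge of $\partial_BU$. Together with planar isoperimetry, this gives

$$
\sqrt{|U|}\le|\partial_\infty U|\le3|\partial_BU|+4|U|/K\le7|\partial_BU|.
$$

Thus $Y_B$ is $7$-Lipschitz in $g$. By (20) and $K\,\mathbb E|\bar g_B|\le1$, its mean is at most $C\log^{3/4}(eM/s)$. We can therefore choose $t=C\log^{3/4}(eM/s)$ with $\mathbb P(Y_B>t)\le(s/M)^2$. Keep $B$ if $Y_B\le t$, and otherwise split it into single nodes. By (22),

$$
\mathbb Ee^{r_k^2/8}-1\le2/K^2+2s/M\le C\Theta/M.
$$

*Dimension one.* Take $t^2=32K$. For each initial interval and each level $j\ge0$, fix a partition into intervals with lengths in $[K_j,2K_j)$, where $K_j=\lceil K/2^j\rceil$. Use the first level at which all these intervals $I$ have $Y_I\le t$. The level with $K_j=1$ is always accepted.

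The variable $Y_I$ is at most twice the largest absolute partial sum of $g$ along $I$. The Gaussian maximal inequality gives $\mathbb P(Y_I>t)\le2e^{-t^2/(8|I|)}$. If $K_j\ge2$, level $j$ has at most $2^{j+1}$ intervals, each of length at most $4K/2^j$. It is thus rejected with probability at most $2^{j+2}e^{-2^j}$. Level $j\ge1$ is used only if level $j-1$ is rejected, so (22) gives

$$
\mathbb Ee^{r_k^2/8}-1\le\frac2K\Big(1+\sum_{j\ge1}2^j\big(2^{j+1}e^{-2^{j-1}}\big)^{1/2}\Big)\le\frac CK\le\frac{C\Theta}M.
$$

In both dimensions $st^2\le C\Theta$, so (21) holds. ∎

*Proof of failure.* Let $w_k^o=\pm\frac12\mathbf 1_{\{1,\dots,s\}}$, with signs in a checkerboard pattern. Suppose that a minimizer violates (3). Its differences then have the correct signs on the first $s$ entries, and (13) gives

$$
\big|v_k^\top X_k\mathbf 1_{\{1,\dots,s\}}\big|=2Ds,\qquad
\Big|\sum_{k\in U}[X_k^\top v_k]_m\Big|\le|\partial U|\quad\text{for all }U\text{ and }m.
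\tag{23}
$$

We show that, with probability at least $1-\varepsilon$, no $V$ satisfies (23).

Appending independent rows to $X_k$ and zeros to $v_k$ preserves (23). We may therefore assume $C\lambda\le n\le c_0\Theta$, where $c_0\le1/4$ is as small as we wish. Except with probability $Ne^{-n/2}$, all nodes have $\|X_k\mathbf 1_{\{1,\dots,s\}}\|\le2\sqrt{ns}$. On this event, (23) implies

$$
\|v_k\|\ge\sqrt{s/n}\quad\text{for all }k.
\tag{24}
$$

If $nN\le M/2$, the $nN$ rows, restricted to the last $M-s$ columns, are almost surely linearly independent. Taking $U$ to be the whole network in (23) gives $V=0$, which is impossible.

Otherwise $M/N<2n$, and so $n\le2c_0\Theta_D\le Cc_0\sqrt{sM}$. Let $m_0=\lfloor c_1M/n\rfloor$, where $c_1\le1/2$ is a small constant fixed before $c_0$. For small $c_0$ we have $16\sqrt{M/s}\le m_0\le N$. Choose a box $U_0$ and a batch size $J_0$ as follows.

| Dimension | Box $U_0$ | Batch size $J_0$ |
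|---|---|---|
| $D=1$ | interval of $m_0$ nodes | $1$ |
| $D=2$ | square of side $\lfloor\sqrt{m_0}\rfloor$ | $1$ |
| $D\ge3$ | one node | $m_0$ |

On arrays $Z\in\mathbb R^{U_0\times J_0}$, define the norm

$$
\|Z\|_\diamond=\max_m\ \max_{\emptyset\ne U\subset U_0}\frac{|\sum_{k\in U}Z_{km}|}{|\partial_\infty U|},
$$

and let $\Gamma$ be its mean on a standard Gaussian array. For $D=1$, the choice $U=U_0$ gives $\Gamma^2\ge cm_0$. For $D=2$, estimate (20) gives $\Gamma^2\ge c\log^{3/2}m_0$. For $D\ge3$, the maximum of $m_0$ independent Gaussians gives $\Gamma^2\ge c\log m_0$. In all cases $s\Gamma^2\ge c\,\Theta_D$, with $c$ independent of $c_0$.

From the last $M-s$ columns, form $J=\lfloor(M-s)/J_0\rfloor\ge n|U_0|/(4c_1)$ disjoint batches. For $v=(v_k)_{k\in U_0}$, let $Z_j(v)$ be the array of entries $[X_k^\top v_k]_m$ in batch $j$. Put

$$
F(v)=\frac1J\sum_{j=1}^J\|Z_j(v)\|_\diamond,\qquad\bar F(v)=\mathbb EF(v).
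$$

Then $F$ is a seminorm and $\bar F$ is a norm on $\mathbb R^{n|U_0|}$. We compare them by the net argument familiar from the proof of Dvoretzky's theorem.

For fixed $v$, the variable $\|Z_j(v)\|_\diamond$ is a maximum of absolute values of Gaussian linear forms. Each form has standard deviation at most $\sqrt{\pi/2}\,\bar F(v)$. Concentration gives

$$
\mathbb P\big\{|F(v)-\bar F(v)|>\bar F(v)/8\big\}\le2e^{-J/(64\pi)}.
$$

The unit sphere of $\bar F$ has a $1/8$-net with at most $17^{n|U_0|}$ points. For small $c_1$, except with probability $2e^{-n}$, the values of $F$ on this net lie in $[7/8,9/8]$. The triangle inequality then gives $F\le\frac97\bar F$ everywhere, and hence $F\ge(\frac78-\frac9{56})\bar F\ge\bar F/2$.

The array $Z_j(v)$ has independent Gaussian entries with standard deviations $\|v_k\|$. The contraction principle [16] therefore gives $\bar F(v)\ge\Gamma\min_k\|v_k\|$. On the other hand, (23) implies $F(v)\le1$, because $|\partial U|\le|\partial_\infty U|$. With (24), we conclude that

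$$
n\ge s\Gamma^2/4\ge c\,\Theta_D/4.
$$

This contradicts $n\le2c_0\Theta_D$ when $c_0$ is small. The exceptional events have total probability at most $Ne^{-n/2}+2e^{-n}\le\varepsilon$. ∎

Theorem 6 shows that neither side of (18) can be improved in general. Up to constants and the additive term $\lambda$, the threshold is $\Lambda_\rho(s)$ on rings and $\Lambda_\rho(\tilde s)$ on lattices of dimension at least three.

## V. Conclusion and Perspectives

The amount of data that $\ell_1$ coregularization needs on a weighted network is governed by the flow program (4). The program identifies good weights, and its dual limits all symmetric convex coregularizers. Topology has a polynomial effect: beyond $M/N$, the cost per node ranges from about $s$ on well-connected networks to about $\sqrt{sM}$ on paths, rings and stars.

The results are worst-case over $\mathcal W_s$ and assume white Gaussian regressors. They concern the minimizers of (2), so they apply to any distributed method that solves (2), but they do not describe the transient of the single-pass recursion in [1]. Entrywise reweighting, also proposed in [1], is not covered by Theorem 2(b). Whether it overcomes the $\sqrt{sM}$ barrier is left open, as is an explicit formula accurate to a constant factor on every network.
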